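\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\done}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\supp}{\mathrm{sp}}
\newcommand{\Kn}{\mathrm{Kn}}
\newcommand{\rel}[1]{\mathit{#1}}

\begin{document}
\sloppy

\title{On the Limits of the Polynomial Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Lower Bounds for Arbitrary Universal Models}
\institute{}
\maketitle

\begin{abstract}
We study which queries can be answered by a chase that terminates after polynomially many steps. Our lower bounds concern the size of arbitrary universal models of finite sets of TGDs and EGDs. They therefore hold for every firing order and for the core chase, and they need no complexity-theoretic assumption. First, suppose that constraints with at most $k\geq 2$ variables each entail a goal on some clique, but not on the clique with $m>8k$ nodes. Then every universal model of the latter has more than $2^{m/(3k)}$ elements. For fixed $k\geq 7$ this is tight up to the constant in the exponent. Second, we prove a dichotomy for classes of constant-free Boolean Conjunctive Queries of bounded arity. Such a class can be expressed with boundedly many variables per constraint and universal models of bounded polynomial degree if and only if its cores have bounded treewidth. As applications, we obtain a lower bound of $2^{\Omega(n^{1/3})}$ for expressing unsolvability of any constraint satisfaction problem on the hard side of the finite-template dichotomy, and of $2^{\Omega(n)}$ for a decidable, homomorphism-closed query with polynomial-size circuits. The common tool is a theorem that enlarges finite structures with many automorphisms and small orbits without changing their $k$-variable theory.
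\end{abstract}

\section{Introduction}

The chase repairs a database instance until it satisfies a given set of tuple generating and equality generating dependencies (TGDs and EGDs)~\cite{bv}. If it terminates without failing, its result is a {\it universal model}, that is, a model that maps homomorphically into every other model~\cite{fkmp,dnr}. Query answering under constraints, data exchange and semantic query optimization all rest on this property.

Since termination is undecidable, much work has gone into sufficient conditions. Meier, Schmidt and Lausen~\cite{msl} proposed an infinite hierarchy of conditions above weak acyclicity~\cite{fkmp}, each designed to bound all chase sequences by a polynomial. They found that stratification~\cite{dnr} gives no such bound, and proposed to settle for one terminating sequence whose order is fixed in advance. They also considered guarantees for a particular instance. There are thus several ways to admit more constraint sets: weaker conditions, better firing orders, knowledge of the data, and the removal of redundant nulls as in the core chase~\cite{dnr}. This paper asks what all of them together can achieve. Which tasks have no polynomial chase, however the constraints are written and however they are applied?

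As a running example, consider the task of comparing two numbers. One is given by a path $P_m$ with $m$ edges in a relation $\rel{Succ}$, whose ends are marked $\rel{Start}$ and $\rel{End}$. The other is given by a clique $K_n$, that is, by $n\geq 2$ nodes together with their inequality relation $E$. The following constraints derive $\rel{Goal}$ exactly when $n>m$.
\begin{align*}
\alpha_1 &:= \rel{Start}(x) \rightarrow \exists s\ \rel{Empty}(s), \rel{Size}(s,x)\\
\alpha_2 &:= \rel{Empty}(s), E(v,w) \rightarrow \rel{Out}(s,v)\\
\alpha_3 &:= \rel{Size}(s,x), \rel{Succ}(x,y), \rel{Out}(s,v) \rightarrow \exists t\ \rel{Add}(s,v,t), \rel{Size}(t,y)\\
\alpha_4 &:= \rel{Add}(s,v,t), \rel{Out}(s,w), E(v,w) \rightarrow \rel{Out}(t,w)\\
\alpha_5 &:= \rel{Add}(s,v,s_1), \rel{Add}(s_1,w,t), \rel{Add}(s,w,s_2), \rel{Add}(s_2,v,t') \rightarrow t=t'\\
\alpha_6 &:= \rel{Size}(s,x), \rel{End}(x), \rel{Out}(s,v) \rightarrow \rel{Goal}
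\end{align*}
On $P_m\cup K_m$ they need one null for each of the $2^m$ sets of nodes. This looks wasteful. The chase fires one constraint at a time, so one might hope that better constraints and a clever order could pick the nodes one after another. We show that this is impossible.

Such limits are known when the Skolem chase terminates on all instances, because the constraints then express only Datalog queries~\cite{marnette,zzy}. For the standard chase this argument fails. Kr\"otzsch, Marx and Rudolph~\cite{kmr} showed that its terminating constraint sets go beyond Datalog even within polynomial time, and Bourgaux et al.~\cite{bckrt} showed that they express all decidable homomorphism-closed queries. Hanisch and Kr\"otzsch~\cite{hk} gave decidable conditions that reach beyond polynomial time. For queries of very high complexity, large universal models are forced by hierarchy theorems. For easy queries, we know of no published superpolynomial lower bound that covers all constraint sets and all universal models.

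{\bf Counting.} Say that a constraint set has {\it width} $k$ if none of its constraints has more than $k$ variables. Let $k\geq 2$ and $m>8k$. We prove that if a set of width $k$ derives $\rel{Goal}$ on some clique but not on $K_m$, then every universal model of $K_m$ has more than $2^{m/(3k)}$ elements (Theorem~\ref{thm:count}). The set may use any number of auxiliary relations and constants, and it may depend on $m$. It only must not mention the nodes of the clique by name.

{\bf Conjunctive Queries.} We then classify the classes of constant-free Boolean Conjunctive Queries of bounded arity. The queries in such a class can be expressed with width $k$ and universal models of size $O(n^c)$, for common $k$ and $c$, if and only if their cores have bounded treewidth (Theorem~\ref{thm:dichotomy}). In that case full TGDs suffice. So nulls, equalities, firing orders and core computation do not add a single class. Without nulls and equalities, this boundary goes back to Dalmau, Kolaitis and Vardi~\cite{dkv}. Grohe~\cite{grohe} established it for general algorithms, assuming $\mathrm{FPT}\neq\mathrm{W[1]}$.

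Our proofs rely on the following ideas.

{\it (1)~Symmetry of minimal models:} Every permutation of the nodes of $K_m$ extends to an automorphism of a smallest universal model. If this model is small, each of its elements is attached to few nodes, its {\it support}. Supports and pebble games were used by Blass, Gurevich and Shelah~\cite{bgs} to show that choiceless polynomial time cannot count, and they are standard for symmetric circuits~\cite{dw}. There, the permutations {\it act} on the objects, and the objects can be carried over to a larger set of nodes. In a universal model, a permutation has many extensions and there may be no coherent choice among them. This is the gap between determinate and constructive object creation~\cite{ak,vvag}, and it is the main difficulty.

{\it (2)~Local automorphisms:} A theorem from Babai's work on graph isomorphism~\cite{babai} lets us move some nodes while fixing all elements whose supports avoid them. From this we derive that compatible local automorphisms always have a common extension.

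{\it (3)~Stretching:} This extension property lets us glue copies of small parts of the model into a model over a larger clique. The new model satisfies the same sentences with $k$ variables, so it still avoids $\rel{Goal}$ (Theorem~\ref{thm:stretch}).

{\it (4)~Large supports:} The gluing works even if supports contain a constant fraction of all nodes. We can therefore apply it to Kneser graphs, which yields lower bounds for a fixed query on growing data.

{\bf Applications.} For every finite template on the hard side of the constraint satisfaction dichotomy, expressing unsolvability requires universal models of size $2^{\Omega(n^{1/3})}$. Non-3-colourability is an example. We also give a decidable homomorphism-closed query that has polynomial-size (non-uniform) circuits and requires universal models of size $2^{\Omega(n)}$.

{\bf Structure.} Section~\ref{sec:prel} fixes notation and quotes two results on permutation groups. Section~\ref{sec:stretch} proves the stretching theorem, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:apps} contains the applications and Section~\ref{sec:concl} lists what remains open.

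{\bf Additional remarks.} Gluing over a fixed base of spare nodes is modelled on higher amalgamation in model theory~\cite{hrushovski}. Our extension lemma is a non-commutative analogue of a theorem of Church and Ellenberg on FI-modules~\cite[Theorem~E]{ce}. The word stretching comes from the theory of finite structures with boundedly many types~\cite{ch}, whereas here the number of types is unrestricted. We use none of these results in the proofs.

\section{Preliminaries}\label{sec:prel}

{\bf General mathematical notation.} We write $[m]$ for $\{1,\dots,m\}$, and $W+a$ and $W-a$ for $W\cup\{a\}$ and $W\setminus\{a\}$. Maps are composed from right to left. Two maps {\it agree} if they coincide wherever both are defined. $\Alt(V)$ is the group of even permutations of $V$. Logarithms are binary. Graphs are loop-free and have a symmetric edge relation, unless stated otherwise.

\medskip
{\bf Databases and homomorphisms.} An {\it instance} is a finite set of atoms over constants and labeled nulls, and its {\it elements} are the constants and nulls that occur in it. A {\it morphism} is any map on elements that sends atoms to atoms. It is a {\it homomorphism} if it fixes all constants. An {\it automorphism} is a bijective morphism from an instance to itself, so it may move constants.

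\medskip
{\bf Constraints.} A TGD has the form $\phi(\bar x)\rightarrow\exists\bar y\,\psi(\bar x,\bar y)$ and an EGD has the form $\phi(\bar x)\rightarrow x_i=x_j$. Here $\phi$ and $\psi$ are conjunctions of relational atoms, possibly with constants, all of $\bar x$ occur in $\phi$, and the premise of a TGD may be empty. A TGD is {\it full} if $\bar y$ is empty. Throughout, $\Sigma$ is a finite set of TGDs and EGDs. It has {\it width $k$} if each constraint has at most $k$ variables.

An {\it input instance} is an instance over a designated input schema that contains neither nulls nor constants of $\Sigma$. A {\it model} of an input instance $I$ is a possibly infinite set of atoms that contains $I$ and satisfies $\Sigma$. A {\it universal model} is a finite model with a homomorphism to every model. We fix a nullary symbol $\rel{Goal}$. We say that $\Sigma$ {\it accepts} $I$ if all models of $I$ contain $\rel{Goal}$, and that it {\it rejects} $I$ otherwise. No universal model of a rejected instance contains $\rel{Goal}$.

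Ground atoms are TGDs without variables. Hence additional data, such as the path $P_m$, can be moved from the instance into $\Sigma$ without changing the models or the width.

\medskip
{\bf Queries.} $\Sigma$ {\it expresses} a Boolean query if it accepts exactly the input instances on which the query is true. As usual, a query is called {\it homomorphism-closed} if its truth is preserved by all morphisms. For $c\geq1$, we say that $\Sigma$ has {\it degree $c$} if every rejected input instance with $n$ elements has a universal model with $O(n^c)$ elements. The hidden constant may depend on $\Sigma$.

All Conjunctive Queries (CQs) in this paper are Boolean and constant-free. The {\it core} of a CQ is a smallest equivalent subquery. Every morphism from the core to itself is an automorphism. The treewidth of a CQ is that of its Gaifman graph, which joins variables that occur in a common atom.

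\medskip
{\bf Chase.} We need only one property of the chase. Whenever the oblivious, Skolem, standard or core chase terminates without failing, in whatever order, it returns a universal model~\cite{fkmp,dnr,marnette}. A lower bound on universal models thus bounds the output of all these procedures. Since one firing creates at most $k$ nulls, it also bounds the number of firings in every terminating sequence.

\medskip
{\bf Pebble games.} A {\it structure} is a finite relational structure in which some elements may be named by constants. Its automorphisms fix the named elements. We write $X\equiv_k U$ if $X$ and $U$ satisfy the same first-order sentences with at most $k$ variables. This holds if Duplicator wins the $k$-pebble game on $X$ and $U$~\cite[Chapter~11]{libkin}. We view an instance as a structure by adding the constants of $\Sigma$ as its named elements.

\medskip
{\bf Permutation groups.} We use two published results. The exceptional cases of the first do not occur in the range stated here. The proof of the second uses the classification of finite simple groups.

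\begin{fact}\label{fact:index}
{\em (\cite[Theorem~5.2A]{dm})} Let $|V|=m>16$ and $1\leq t\leq m/4$. Let $\Lambda$ be a subgroup of $\Alt(V)$ of index less than $\binom{m}{t}$. Then there is $S\subseteq V$ with $|S|<t$ such that $\Lambda$ maps $S$ to itself and contains $\Alt(V\setminus S)$.
\end{fact}

\begin{fact}\label{fact:babai}
{\em (Unaffected Stabilizer Theorem, \cite[Theorem~1.3.1(a)]{babai})} Let $G$ be a finite permutation group whose orbits have at most $N$ elements. Let $\varphi:G\rightarrow\Alt(D)$ be a surjective group homomorphism, where $|D|>\max\{8,2+\log N\}$. Call an element $u$ of the permutation domain {\em unaffected} if $\varphi$ maps the stabilizer of $u$ onto $\Alt(D)$. Then $\varphi$ maps the pointwise stabilizer of the set of all unaffected elements onto $\Alt(D)$.
\end{fact}

\section{Stretching Symmetric Models}\label{sec:stretch}

A chase sequence may break the symmetries of its input. A smallest universal model restores them. This is a form of the uniqueness of cores~\cite{fkp}, and we include the short proof.

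\begin{lemma}\label{lem:core}
Let $U$ be a universal model of an input instance $I$ with as few elements as possible. Then every automorphism of $I$ extends to an automorphism of $U$ that fixes the constants of $\Sigma$.
\end{lemma}

\pf Let $h$ be a homomorphism from $U$ to itself. Some power $h^j$ with $j\geq1$ is idempotent. The subinstance $h^j(U)$ contains $I$ and satisfies the EGDs. It satisfies the TGDs, because $h^j$ fixes every match of a premise in $h^j(U)$ and carries its witnesses from $U$ into $h^j(U)$. So $h^j(U)$ is a universal model. By minimality $h^j$ is surjective, and hence so is $h$.

Now let $\pi$ be an automorphism of $I$. Renaming constants by $\pi$ turns $U$ into another universal model $\pi(U)$ of $I$. There are homomorphisms $f':U\rightarrow\pi(U)$ and $f:\pi(U)\rightarrow U$. Since $ff'$ is surjective, so is $f$. Then $f\pi$ is the required automorphism. \done

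The next example, adapted from~\cite{ak}, shows that these extensions need not form a group action.

\begin{example}
Let a TGD require for every atom $E(v,w)$ a directed cycle of four nulls, labeled $v,w,v,w$ in this order. The smallest universal model of $K_2$ has one such cycle. The transposition of the two nodes has order two, but both of its extensions rotate the cycle and have order four. \done
\end{example}

Nor does the problem vanish for large groups: $\Alt([m])$ has non-split extensions that act faithfully on $O(m^2)$ elements~\cite{gl}. The following theorem therefore assumes only that extensions exist.

\begin{theorem}[Stretching]\label{thm:stretch}
Let $k\geq2$ and $m>8k$. Let $U$ be a structure with a unary relation $V$ of size $m$. Suppose that a group $G$ of automorphisms of $U$ induces $\Alt(V)$ on $V$, and that every orbit of $G$ has at most $2^{m/(3k)}$ elements. Then for every $M\geq m$ there is a structure $X\equiv_k U$ in which $V$ has size $M$.
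\end{theorem}

The rest of this section is the proof. We call the elements of $V$ {\it points} and set
\[
\rho:=\lfloor m/(8k)\rfloor,\qquad r:=k\rho,\qquad n_0:=r+2\rho+2.
\]
Then $\rho\geq1$ and $n_0+r\leq 4k\rho\leq m/2$.

\subsection{Supports}

We have $m/(8k)<\rho+1\leq m/(4k)\leq m/8$, and therefore
\[
\binom{m}{\rho+1}\geq\Big(\frac{m}{\rho+1}\Big)^{\rho+1}\geq 8^{\rho+1}>2^{m/(3k)}.
\]
For an element $u$ of $U$, let $\Lambda_u$ be the group that the stabilizer of $u$ in $G$ induces on $V$. Its index in $\Alt(V)$ is at most the size of the orbit of $u$. By Fact~\ref{fact:index} there is a $\Lambda_u$-invariant set $\supp(u)$ of at most $\rho$ points such that $\Lambda_u\supseteq\Alt(V\setminus\supp(u))$. We call it the {\it support} of $u$.

The support is unique, since its complement is the only orbit of $\Lambda_u$ with more than $m/2$ points. It follows that $\supp(gu)=g(\supp(u))$ for all $g\in G$. A point $v$ has support $\{v\}$, and named elements have empty support. For $W\subseteq V$ we put
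\[
U_W:=\{u\mid \supp(u)\subseteq W\}.
\]
An automorphism that fixes $W$ pointwise may still move elements of $U_W$. The next lemma says that this can be avoided.

\begin{lemma}\label{lem:lift}
Let $W\subseteq V$ with $|W|\leq m/2$. Every even permutation of $V\setminus W$ is induced by some $\tau\in G$ that fixes $U_W$ pointwise.
\end{lemma}

\pf The pointwise stabilizer of $W$ in $G$ maps onto $\Alt(V\setminus W)$. Every $u\in U_W$ is unaffected, because $\Lambda_u\supseteq\Alt(V\setminus W)$. As $m>16$, we have $|V\setminus W|\geq m/2>\max\{8,2+m/(3k)\}$. So Fact~\ref{fact:babai} applies. \done

\subsection{Patching Local Automorphisms}

The supports of $k$ elements cover at most $r$ points. This suggests working with maps that look like automorphisms on any $r$ points.

\begin{definition}
For $W\subseteq V$, let $\Gamma(W)$ be the set of permutations $\sigma$ of $U_W$ such that
\begin{itemize}
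\item $\supp(\sigma u)=\supp(u)$ for all $u\in U_W$, and
\item for every $T\subseteq W$ with $|T|\leq r$, some $g\in G$ coincides with $\sigma$ on $U_T$.
\end{itemize}
For $S\subseteq W$, let $\Gamma^S(W)$ consist of those $\sigma\in\Gamma(W)$ that fix every $u$ with $S\not\subseteq\supp(u)$.
\end{definition}

These sets are groups, and $\Gamma^\emptyset(W)=\Gamma(W)$. Their members fix all points of $W$. For $S\subseteq W'\subseteq W$, restriction maps $\Gamma^S(W)$ into $\Gamma^S(W')$.

The following lemma is the heart of the proof. We will use it with $S=\emptyset$. The parameter $S$ drives the induction, in which each step gives up one point of $W$ and gains one point of $S$.

\begin{lemma}[Patching]\label{lem:patch}
Let $S\subseteq W\subseteq V$ with $|W|\leq m/2$ and $|W|+|S|\geq n_0$. Let $A\subseteq W\setminus S$, and let the maps $\sigma_a\in\Gamma^S(W-a)$, for $a\in A$, agree pairwise. Then some $\sigma\in\Gamma^S(W)$ extends all of them.
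\end{lemma}

\pf We use downward induction on $|S|$, for all $W$ and $A$ at once. If $|S|>\rho$, no support contains $S$, so all $\sigma_a$ are identities and we take the identity. We do the same if $A=\emptyset$. Now let $|S|\leq\rho$ and $a\in A$.

\smallskip
\underline{Case 1: $A=\{a\}$.} We have $|W\setminus S|\geq n_0-2|S|\geq r+2$. Choose distinct points $z_0,\dots,z_r$ in $W\setminus(S+a)$. For $j=0,\dots,r$ we construct $\beta_j\in\Gamma^S(W-z_j)$ that agrees with $\sigma_a$ and with $\beta_0,\dots,\beta_{j-1}$.

By Lemma~\ref{lem:lift} there is $\tau\in G$ that fixes $U_{W-a-z_j}$ pointwise and maps $a$ to $z_j$. It fixes the points of $S$ and maps $W-z_j$ onto $W-a$. Hence
\[
\gamma:=\tau^{-1}\sigma_a\tau\in\Gamma^S(W-z_j),
\]
and $\gamma$ coincides with $\sigma_a$ on their common domain $U_{W-a-z_j}$.

For $i<j$, consider $\gamma^{-1}\beta_i$ on $U_{W-z_j-z_i}$. If $a\notin\supp(u)$, then both $\gamma$ and $\beta_i$ send $u$ to $\sigma_au$. So $\gamma^{-1}\beta_i\in\Gamma^{S+a}(W-z_j-z_i)$. These maps agree pairwise because the $\beta_i$ do. Since $|W-z_j|+|S+a|=|W|+|S|$, the induction hypothesis gives a common extension $\varepsilon\in\Gamma^{S+a}(W-z_j)$. Put $\beta_j:=\gamma\varepsilon$. It agrees with each earlier $\beta_i$ by the choice of $\varepsilon$. It agrees with $\sigma_a$ because $\varepsilon$ fixes $U_{W-a-z_j}$ pointwise.

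Every set of at most $r$ points, and in particular every support, misses some $z_j$. Therefore the union of $\beta_0,\dots,\beta_r$ is defined on all of $U_W$, belongs to $\Gamma^S(W)$, and extends $\sigma_a$.

\smallskip
\underline{Case 2: $|A|>1$.} By Case~1, $\sigma_a$ has an extension $\gamma\in\Gamma^S(W)$. For $b\in A-a$, the map $\gamma^{-1}\sigma_b$ lies in $\Gamma^{S+a}(W-b)$, because $\sigma_b$ agrees with $\sigma_a$. These maps agree pairwise. The induction hypothesis gives a common extension $\varepsilon\in\Gamma^{S+a}(W)$, and $\gamma\varepsilon$ extends $\sigma_a$ and all $\sigma_b$. \done

\subsection{The Stretched Structure}

Fix $Z\subseteq V$ with $|Z|=n_0$ and a set $Y$ of $M-n_0$ new points. We build a finite set $X\supseteq Z\cup Y$ and give each $x\in X$ a support $\supp(x)\subseteq Z\cup Y$. Each point will again be its own support. We write $X_D$ for the set of elements with support contained in $D$.

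\begin{definition}
A {\em chart} on $D\subseteq Z\cup Y$ is a bijection $\psi:X_D\rightarrow U_W$, for some $W\subseteq V$, that maps $D$ onto $W$ and satisfies $\supp(\psi x)=\psi(\supp(x))$. Two charts $\psi,\psi'$ whose domains contain $X_D$ are {\em equivalent on $D$} if for every $T\subseteq D$ with $|T|\leq r$ there is $g\in G$ such that $\psi'=g\psi$ on $X_T$.
\end{definition}

This is an equivalence relation. A chart on $D$ restricts to a chart on every subset of $D$. Composing a chart onto $U_W$ with an element of $G$ or of $\Gamma(W)$ gives an equivalent chart.

\begin{lemma}\label{lem:atlas}
There are such a set $X$ and charts $\chi_S$ on $Z\cup S$, for all $S\subseteq Y$ with $|S|\leq r$, such that every element lies in the domain of some chart, and $\chi_S$ and $\chi_{S'}$ are equivalent on $Z\cup S'$ whenever $S'\subseteq S$.
\end{lemma}

\pf We treat the sets $S$ in order of increasing size. When treating $S$ we create exactly the elements whose support meets $Y$ in $S$, so later steps do not change $X_{Z\cup S}$. We start with $X_Z:=U_Z$ and let $\chi_\emptyset$ be the identity.

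Let $S\neq\emptyset$. Fix an injection $\iota:Z\cup S\rightarrow V$ with image $W$. Then $n_0<|W|\leq m/2$. Since $\Alt(V)$ is $(m-2)$-transitive, for each $s\in S$ we can compose $\chi_{S-s}$ with an element of $G$ to obtain a chart
\[
\psi_s:X_{(Z\cup S)-s}\rightarrow U_{W-\iota s}
\]
that equals $\iota$ on points. For $s\neq t$, the charts $\psi_s$ and $\psi_t$ are equivalent on $(Z\cup S)-s-t$, because both are equivalent to $\chi_{S-s-t}$ there.

We now make these charts agree. Order $S$, let $s\in S$, and suppose that the $\psi_t$ with $t<s$ already agree pairwise. For $t<s$, the map $\psi_t\psi_s^{-1}$ on $U_{W-\iota s-\iota t}$ belongs to $\Gamma(W-\iota s-\iota t)$, and these maps agree pairwise. Lemma~\ref{lem:patch}, applied to $W-\iota s$, gives a common extension $\sigma\in\Gamma(W-\iota s)$. Replace $\psi_s$ by $\sigma\psi_s$. The new chart is equivalent to the old one, still equals $\iota$ on points, and agrees with all $\psi_t$ for $t<s$.

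At the end, the union of the $\psi_s$ maps the existing elements with support in $Z\cup S$ onto the elements $u\in U_W$ with $\iota(S)\not\subseteq\supp(u)$. It is injective, since two elements with the same image have the same support and thus lie in the domain of one $\psi_s$. For each remaining $u\in U_W$ we create a new element with support $\iota^{-1}(\supp(u))$ and map it to $u$. If $S=\{s\}$, the element created for $\iota s$ is $s$ itself. This defines $\chi_S$.

Every proper subset $S'$ of $S$ lies in some $S-s$. On $Z\cup S'$ the chart $\chi_S$ equals $\psi_s$, which is equivalent to $\chi_{S-s}$ and hence to $\chi_{S'}$. \done

\noindent{\bf Proof of Theorem~\ref{thm:stretch}.} Take $X$ from Lemma~\ref{lem:atlas}. All its supports have at most $\rho$ points. For $T\subseteq Z\cup Y$ with $|T|\leq r$, call a chart on $T$ {\it admissible} if it is the restriction of $g\chi_{T\cap Y}$ for some $g\in G$. Two admissible charts on $T$ differ by an element of $G$. By Lemma~\ref{lem:atlas}, restrictions of admissible charts are admissible. Consequently an admissible chart on $T$ extends to an admissible chart on any $T'\supseteq T$ with $|T'|\leq r$.

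Let $\bar x$ be a tuple in $X$ and let $T$ be the union of its supports. We declare $R(\bar x)$ true if $|T|\leq r$ and $R(\psi\bar x)$ holds in $U$ for an admissible chart $\psi$ on $T$. The choice of $\psi$ does not matter, as $G$ consists of automorphisms. The named elements of $U$ lie in $U_\emptyset=X_\emptyset$ and keep their names. Every admissible chart is now an isomorphism between induced substructures, and the relation $V$ holds in $X$ exactly on the $M$ elements of $Z\cup Y$.

In the $k$-pebble game, Duplicator ensures that some admissible chart sends the pebbled elements of $X$ to their partners in $U$. This is true at the start. Suppose Spoiler has lifted a pair of pebbles. Let $T$ be the union of the supports of the remaining pebbled elements of $X$, and let $\psi$ be the chart restricted to $T$. Then $|T|\leq r-\rho$.

If Spoiler chooses $x\in X$, Duplicator extends $\psi$ to $T\cup\supp(x)$ and answers $\psi x$. If Spoiler chooses $u\in U$, Duplicator extends $\psi$ to any set $T'\supseteq T$ with $|T'\setminus T|=\rho$. Some even permutation of $V\setminus\psi(T)$ moves $\supp(u)\setminus\psi(T)$ into $\psi(T'\setminus T)$. By Lemma~\ref{lem:lift} it is induced by some $\tau\in G$ that fixes $U_{\psi(T)}$ pointwise. Then $\tau u\in U_{\psi(T')}$, and Duplicator answers $x:=\psi^{-1}\tau u$. The admissible chart $\tau^{-1}\psi$ coincides with $\psi$ on $X_T$ and sends $x$ to $u$.

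So Duplicator never loses, and $X\equiv_kU$. \done

\section{Lower Bounds for Universal Models}\label{sec:lower}

We now return to the chase. Constraints of width $k$ and the absence of $\rel{Goal}$ are sentences with $k$ variables, so stretching preserves them.

\subsection{Counting}

As in the Introduction, $K_m$ is the input instance with $m$ constants and all atoms $E(v,w)$ for $v\neq w$.

\begin{theorem}\label{thm:count}
Let $\Sigma$ have width $k\geq2$ and let $m>8k$. If $\Sigma$ rejects $K_m$ and accepts $K_M$ for some $M$, then every universal model of $K_m$ has more than $2^{m/(3k)}$ elements.
\end{theorem}

\pf Subinstances of rejected instances are rejected, so $M>m$. Suppose the claim fails, and let $U$ be a smallest universal model of $K_m$. Mark the nodes of $K_m$ by a new unary relation $V$. Let $G$ consist of the automorphisms of this structure that are even on $V$. By Lemma~\ref{lem:core}, $G$ induces $\Alt(V)$, and no orbit is larger than $U$.

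Theorem~\ref{thm:stretch} gives $X\equiv_kU$ in which $V$ has $M$ elements. The structure $X$ satisfies $\Sigma$ and avoids $\rel{Goal}$. It also satisfies the two-variable sentences saying that distinct elements of $V$ are joined by $E$ and that no element of $V$ is named. After renaming, $X$ is a model of $K_M$ without $\rel{Goal}$, a contradiction. \done

In particular, every fixed constraint set that solves the task from the Introduction has only universal models of size $2^{\Omega(m)}$ on $P_m\cup K_m$. To see this, apply the theorem to $\Sigma\cup P_m$. The exponent is optimal up to a constant factor.

\begin{example}
The set $\{\alpha_1,\dots,\alpha_6\}\cup P_m$ has width $7$ and accepts $K_{m+1}$. Let the nodes of $P_m$ be $0,\dots,m$, where $m\geq2$. For each set $A$ of nodes of $K_m$ take a null $s_A$. Add to $P_m\cup K_m$ the atoms $\rel{Empty}(s_\emptyset)$ and $\rel{Size}(s_A,|A|)$, and for $v\notin A$ the atoms $\rel{Out}(s_A,v)$ and $\rel{Add}(s_A,v,s_{A+v})$. This is a model with $2^m$ nulls and without $\rel{Goal}$. It is universal: in any model, $\alpha_1,\dots,\alpha_4$ provide images for the $s_A$ by induction on $|A|$, and by $\alpha_5$ the image does not depend on which node was added last. \done
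\end{example}

\subsection{Gadgets over Kneser Graphs}

We generalize Theorem~\ref{thm:count} in two ways. First, we replace the clique by the {\it Kneser graph} $\Kn(m,d)$. Its nodes are the $d$-element subsets of $[m]$, and two nodes are adjacent if they are disjoint. Thus $\Kn(m,1)$ is $K_m$. Second, we allow the instance to be built from the graph by local replacement.

\begin{definition}
A {\em gadget} $B$ consists of finitely many function symbols of arity at most two, called {\em tags}, and finitely many {\em patterns}. A pattern has the form $\phi\rightarrow\alpha$. Here $\phi$ is a possibly empty list of conditions ``$(x,y)$ is an edge'', and $\alpha$ is an atom of the input schema or an equality, over terms of the form $t$, $t(x)$ or $t(x,y)$. For every term $t(x,y)$ in $\alpha$, the pair $(x,y)$ must be listed in $\phi$. The gadget has {\em width $k$} if in each pattern the number of variables plus the number of terms is at most $k$.

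The {\em ground terms} over a graph $H$ are the terms $t$, $t(v)$ and $t(v,w)$ for tags $t$ of matching arity, nodes $v$ and edges $(v,w)$. Instantiate the patterns by nodes of $H$ in all ways that satisfy their conditions. The input instance $B(H)$ consists of the resulting atoms, where ground terms are identified according to the resulting equalities and are then read as constants.
\end{definition}

\begin{theorem}\label{thm:gadget}
Let $\Sigma$ and a gadget $B$ have width $k\geq4$. Let $m>8k$ and $1\leq d\leq m/2$ with $\binom{m}{d}^2\leq2^{m/(3k)}$. Suppose that $\Sigma$ rejects $B(\Kn(m,d))$ and that, for some $M$, it accepts every input instance that is the image of $B(K_M)$ under a morphism. Then every universal model of $B(\Kn(m,d))$ has more than $2^{m/(3k)}$ elements.
\end{theorem}

\pf Suppose not, and let $U$ be a smallest universal model. We expand it to a structure $U^+$. As new elements we add the points of $[m]$, the subsets of $[m]$ of size at most $d$, and all classes of ground terms that are not yet present. We add the following new relations: $V$ for the points, $L_j$ for the subsets of size $j$, membership $\in$ between points and subsets, the edge relation $D$ of $\Kn(m,d)$, and for each tag $t$ the graph $F_t$ of the map that sends $\bar v$ to the class of $t(\bar v)$.

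Every permutation of $[m]$ permutes the subsets and the classes of ground terms, and induces an automorphism of $B(\Kn(m,d))$. By Lemma~\ref{lem:core} it extends to an automorphism of $U^+$ that maps $U$ to itself. Let $G$ be the group of all automorphisms of $U^+$ that map $U$ to itself and are even on $V$. An orbit of $G$ is a single named element, or lies within $U$, $V$, some $L_j$ or the range of some $F_t$. So it has at most $2^{m/(3k)}$ elements.

Theorem~\ref{thm:stretch} gives $X\equiv_kU^+$ in which $V$ has at least $Md$ elements. Then $X$ satisfies $\Sigma$ and avoids $\rel{Goal}$. The following statements hold in $U^+$ and need at most $k$ variables each, so they hold in $X$.
\begin{enumerate}
\item Some element of $L_0$ has no members. For $j<d$, if $L_j(x)$, $V(v)$ and $v\notin x$, then there is $y$ with $L_j{}_{+1}(y)$ and $\forall z\,(z\in y\leftrightarrow z\in x\vee z=v)$.
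\item Two elements of $L_d$ without a common member are joined by $D$.
\item Each $F_t$ is the graph of a function, defined on the empty tuple, on $L_d$ or on $D$ according to the arity of $t$. None of its values is named.
\item Each pattern holds when its variables range over $L_d$, edges are read as $D$, and terms are evaluated by the $F_t$.
\end{enumerate}
By (1), every set of $d$ points of $X$ is the set of members of some element of $L_d$. Choose such elements for $M$ pairwise disjoint sets. By (2) they form a copy of $K_M$ in $D$. By (3) and (4), evaluating ground terms on this copy is a morphism from $B(K_M)$ to $X$ that avoids the constants of $\Sigma$. After renaming, its image is an input instance, and $X$ is a model of it without $\rel{Goal}$. This contradicts the assumption. \done

\subsection{A Dichotomy for Conjunctive Queries}

The graph $\Kn(\ell d-1,d)$ has no clique of size $\ell$, and it has at most $(\mathrm{e}\ell)^d$ nodes. The bound of Theorem~\ref{thm:gadget} is exponential in $\ell d$. Letting $d$ grow for fixed $\ell$ therefore bounds the degree from below. The {\it $\ell$-clique query} is the CQ with atoms $E(x_i,x_j)$ for all $i\neq j$ in $[\ell]$.

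\begin{proposition}\label{prop:degree}
Let $q$ be a CQ whose relations have arity at most $a$. Suppose that $q$ is the $\ell$-clique query, or that the Gaifman graph of its core has the $\ell\times\ell$ grid as a minor. If $\Sigma$ expresses $q$ and has width $k\geq\max\{4,3a\}$ and degree $c$, then
\[
c\geq\frac{\ell}{6k\log(\mathrm{e}\ell)}.
\]
\end{proposition}

\pf We first give a gadget $B$ of width $k$ such that $q$ holds in $B(H)$ if and only if $H$ has an $\ell$-clique. For the clique query we use the single pattern ``$(x,y)$ is an edge'' $\rightarrow E(t(x),t(y))$.

In the second case we use a variant of Grohe's reduction~\cite{grohe}. Let $A$ be the core of $q$. Let $A_{ij}$, for $i,j\in[\ell]$, be the disjoint, non-empty, connected sets of its variables that form the grid minor. Every variable $t$ of $A$ becomes a tag, with the term
\[
\theta_t:=\begin{cases}
t(x_i,x_j)&\text{if }t\in A_{ij}\text{ and }i\neq j,\\
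t(x_i)&\text{if }t\in A_{ii},\\
t&\text{otherwise.}
\end{cases}
\]
Each atom of $A$ yields a pattern by replacing every $t$ with $\theta_t$ and listing the argument pairs of its binary terms as edges. A pattern has at most $2a$ variables and $a$ terms.

If $v_1,\dots,v_\ell$ is a clique in $H$, substituting $v_i$ for $x_i$ maps $A$ to $B(H)$. Conversely, let $h:A\rightarrow B(H)$ be a morphism. Erasing arguments is a morphism from $B(H)$ to $A$, and its composition with $h$ is an automorphism of $A$. So we may assume that $h(t)$ has tag $t$. Then $h(t)$ assigns nodes of $H$ to the variables of $\theta_t$. The image of an atom of $A$ instantiates the pattern of that same atom. Hence two tags in a common atom assign the same node to any variable they share. The tags whose terms contain $x_i$ make up row $i$ and column $i$ of the minor, which together are connected. So they all assign the same node $v_i$ to $x_i$. For $i\neq j$ and $t\in A_{ij}$, the ground term $h(t)=t(v_i,v_j)$ shows that $(v_i,v_j)$ is an edge.

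Now we bound $c$. If $\ell\leq6k\log(\mathrm{e}\ell)$, there is nothing to prove, as $c\geq1$. Otherwise $(\mathrm{e}\ell)^2<2^{\ell/(3k)}$. Put $m:=\ell d-1$. For all large $d$ we have $m>8k$, $d\leq m/2$ and $\binom{m}{d}^2\leq(\mathrm{e}\ell)^{2d}\leq2^{m/(3k)}$. The query $q$ is false in $B(\Kn(m,d))$ and true in every image of $B(K_\ell)$. The former instance has $O((\mathrm{e}\ell)^{2d})$ elements. Theorem~\ref{thm:gadget} thus gives
\[
2^{(\ell d-1)/(3k)}=O\big((\mathrm{e}\ell)^{2dc}\big)\qquad(d\rightarrow\infty),
\]
and comparing exponents proves the claim. \done

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal{C}$ be a class of constant-free Boolean CQs of bounded arity. The following are equivalent.
\begin{enumerate}
\item The cores of the queries in $\mathcal{C}$ have bounded treewidth.
\item For some $k$, every $q\in\mathcal{C}$ is expressed by a set of full TGDs of width $k$.
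\item For some $k$ and $c$, every $q\in\mathcal{C}$ is expressed by a set of TGDs and EGDs of width $k$ and degree $c$.
\end{enumerate}
\end{theorem}

\pf A CQ whose core has treewidth less than $k$ is equivalent to a sentence with $k$ variables built from atoms by conjunction and existential quantification~\cite{dkv}. Introducing one relation and one full TGD for each subformula shows that (1) implies (2). Full TGDs create no nulls, so (2) implies (3) with $c=1$.

Assume (3). We may enlarge $k$ so that Proposition~\ref{prop:degree} applies. It bounds the size of the grid minors of the cores. By the excluded grid theorem~\cite{rs}, graphs that exclude a fixed grid as a minor have bounded treewidth. This is (1). \done

Condition (3) also covers a single constraint set that receives $q$ as additional data, in any encoding, and has universal models of size $f(q)\cdot n^c$ for an arbitrary function $f$. It suffices to move the encoding into the constraints. So no such set exists for a class whose cores have unbounded treewidth.

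\section{Two Applications}\label{sec:apps}

Both kinds of queries in this section are decidable and homomorphism-closed. By~\cite{bckrt}, they are expressed by TGDs whose standard chase terminates on all instances. We show that no termination condition with a polynomial guarantee admits any constraint set that expresses them.

We begin with constraint satisfaction. For a finite relational structure $\mathbb{T}$, let $Q_{\mathbb{T}}$ be true on the instances that have no morphism to $\mathbb{T}$. Let $\mathbb{S}$ be the structure on $\{0,1\}$ with one relation for each kind of clause with at most three literals. We call $\mathbb{T}$ {\it hard} if there is a structure $\mathbb{S}'$ on the $b$-tuples of $\mathbb{T}$, for some $b$, whose relations are defined in $\mathbb{T}$ by conjunctive formulas with equality, and which has morphisms to and from $\mathbb{S}$. These are exactly the templates on the NP-complete side of the dichotomy theorem~\cite{bop,bulatov,zhuk}. The triangle is one of them.

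\begin{corollary}
Let $\mathbb{T}$ be hard and let $\Sigma$ express $Q_{\mathbb{T}}$. For every large $m$ there is a rejected input instance with $O(m^3)$ elements all of whose universal models have $2^{\Omega(m)}$ elements.
\end{corollary}

\pf For a graph $H$, take the following propositional clauses, for all nodes $v$, edges $(v,w)$ and $j\in[m]$:
\[
\neg p_0(v),\quad p_m(v),\quad p_{j-1}(v)\vee\neg p_j(v)\vee h_j(v),\quad \neg h_j(v)\vee\neg h_j(w).
\]
They are satisfiable if and only if $H$ is $m$-colourable. Indeed, the first three force some $h_j(v)$ to be true, and the last makes any such choice a proper colouring. Conversely, read $h_j(v)$ as ``$v$ has colour $j$'' and $p_j(v)$ as ``$v$ has colour at most $j$''.

Replace each propositional symbol by $b$ unary tags. Replace each clause by the atoms and equalities that define its relation in $\mathbb{S}'$, with fresh tags for the quantified variables. For the edge clauses, these tags are binary and all patterns carry the edge condition. This is a gadget $B$ whose width depends only on $\mathbb{T}$. There is a morphism from $B(H)$ to $\mathbb{T}$ exactly when the clauses can be satisfied in $\mathbb{S}'$, and so exactly when $H$ is $m$-colourable.

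Hence $\Sigma$ rejects $B(K_m)$, which has $O(m^3)$ elements, and accepts every image of $B(K_{m+1})$. Apply Theorem~\ref{thm:gadget} with $d=1$. \done

The task from the Introduction is trivial, but it is specified only on cliques. We now extend it to a query on all instances that is still easy for circuits. The use of semidefinite programming for this purpose follows Tardos' lower bound for monotone circuits~\cite{tardos}.

\begin{corollary}\label{cor:ppoly}
There is a decidable homomorphism-closed query $Q$ with polynomial-size, non-uniform circuits such that, for every $\Sigma$ expressing $Q$, all universal models of $P_m\cup K_m$ have $2^{\Omega(m)}$ elements. This instance has $2m+1$ elements.
\end{corollary}

\pf Let $H$ be a directed graph, possibly with loops. Let $\nu(H)$ be the least $s\geq-1$ such that the nodes can be given unit vectors with inner product at most $s$ along every edge. A morphism $H\rightarrow H'$ implies $\nu(H)\leq\nu(H')$. We have $\nu(K_m)=-1/(m-1)$, and $\nu(H)$ can be approximated to within $\epsilon$ in time polynomial in $|H|$ and $\log(1/\epsilon)$~\cite{kms}.

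We choose thresholds that stay away from all values of $\nu$. For $\ell\geq2$, let $J_{\ell,0}$ be the closed middle third of $[-1/(\ell-1),-1/\ell]$. To obtain $J_{\ell,n}$, cut $J_{\ell,n-1}$ into $4\cdot2^{n^2}$ closed parts of equal length $\delta$. Approximate $\nu(H)$ to within $\delta/2$ for each of the $2^{n^2}$ directed graphs on $[n]$. Each approximation is at distance less than $\delta$ from at most three parts. Discard those parts and let $J_{\ell,n}$ be the first one left. Then $\nu(H)$ is at distance at least $\delta/2$ from $J_{\ell,n}$ for all $H$ with $n$ nodes, and $\log(1/\delta)=O(n^3+\log\ell)$. Let $\lambda_\ell$ be the common point of these nested intervals. The numbers $\lambda_\ell$ increase with $\ell$.

Given an instance with $n$ elements, let $H$ be the directed graph that $E$ defines on them. Let $Q$ be true if, for some $\ell\geq2$, there is a $\rel{Succ}$-walk with $\ell$ edges from $\rel{Start}$ to $\rel{End}$ and $\nu(H)>\lambda_\ell$. This query is homomorphism-closed. Only the least length $\ell\geq2$ of such a walk matters, and it is at most $n+1$. Given the intervals $J_{\ell,n}$ for $\ell\leq n+1$ as advice, an approximation of $\nu(H)$ to within $\delta/4$ decides $Q$ in polynomial time. So $Q$ has polynomial-size circuits. It is decidable because the advice is computable.

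Finally, $\nu(K_m)<\lambda_m<\nu(K_{m+1})$. So $Q$ is false on $P_m\cup K_m$ and true on $P_m\cup K_{m+1}$. Apply Theorem~\ref{thm:count} to $\Sigma\cup P_m$. \done

\section{Conclusions}\label{sec:concl}

We proved lower bounds on the universal models of all finite sets of TGDs and EGDs of a given width. They apply to the conditions of~\cite{msl} and to any other condition that guarantees a polynomial chase, whether for all sequences or for one, and whether or not it inspects the instance. With bounded width, counting the nodes of an unordered clique takes exponentially many nulls. For constant-free Boolean CQs of bounded arity, universal models of bounded degree handle exactly the classes that full TGDs already handle.

Some questions remain open. First, our results do not cover tractable templates beyond Datalog, such as linear equations modulo two. Second, the circuits in Corollary~\ref{cor:ppoly} are non-uniform. We have not found a homomorphism-closed query in uniform polynomial time that forces all universal models to be large. Third, we do not know whether the logarithm in Proposition~\ref{prop:degree} can be removed. Finally, our method needs symmetric instances, so it says nothing about databases that come with a linear order.

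\end{document}
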